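# Near-Optimal Interpolation Points for Structure-Preserving Model Reduction of Parametric Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how to choose interpolation points so that a structured interpolant competes with the globally best reduced-order model. We consider bilinear systems with a frequency-independent input matrix, a uniformly coercive linear part with a fixed number of affine terms, a contractive bilinear part, and analytic dependence on a fixed number of parameters. Given $r$ and $\delta$, we construct an interpolant of order $r\operatorname{polylog}(1/\delta)$. At every parameter value, its $\mathcal H_2$ error is at most three times the best error attainable with order $r$, plus $O(\delta)$. The constants do not depend on the numbers of states, inputs and outputs. The interpolant is a one-sided projection with one additional parameter-dependent projector in the input and bilinear terms. An example with many inputs and outputs shows that constant projection bases alone cannot give such a bound. For non-parametric, strictly dissipative first-order systems of bounded stiffness, plain one-sided projection suffices, with polylogarithmic factors in both order and error.

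## 1 Introduction

Models used in control and design often combine a bilinear input term, a physical structure and a dependence on parameters. A typical case is the mechanical system

$$
M(\mu)\ddot x+D(\mu)\dot x+K(\mu)x=B(\mu)u+\sum_{j=1}^m\big(N_{\mathrm p,j}(\mu)x+N_{\mathrm v,j}(\mu)\dot x\big)u_j,\qquad y=C_{\mathrm p}(\mu)x+C_{\mathrm v}(\mu)\dot x, \tag{1}
$$

with a large number $n$ of internal variables. One seeks a much smaller model of the same type, for instance with positive definite mass, damping and stiffness matrices.

Benner, Gugercin and Werner [1] give subspace conditions under which a projected model interpolates the transfer functions of such a system at prescribed frequencies and parameters. Their work builds on [2, 4], and a tangential version appears in [3]. They leave open how the points should be chosen to make the error small. This is harder than in the linear case. The $k$-th transfer function has $k$ frequency arguments, so even a fixed frequency grid offers exponentially many interpolation conditions.

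Two kinds of guidance are available. The theory of $\mathcal H_2$-optimal reduction provides first-order necessary conditions; see [5–7] for bilinear systems, [8] for structured linear systems and [9] for a recent extension. These conditions do not compare a stationary model with the global optimum. Greedy reduced basis methods attain the convergence rates of Kolmogorov widths [10]. Those widths concern the state, which can be much harder to approximate than the input-to-output map. For linear systems, Hankel-norm theory gives comparisons with the best reduced model [11]. We know of no earlier result of that kind for the interpolation of bilinear subsystems.

We prove three results.

- Under assumptions (A1) and (A2) below, an explicit selection rule yields a structured interpolant whose $\mathcal H_2$ error is at most $(2+\eta)\varepsilon_r(\mu)+O(\delta)$ for every $\mu$. Here $\varepsilon_r(\mu)$ is the best error of an order-$r$ model, which may have any frequency structure in its state and output terms and may be chosen anew for each $\mu$. The order of the interpolant is $\eta^{-4}r\operatorname{polylog}(1/\delta)$ (Theorem 1).
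- For non-parametric, strictly dissipative first-order systems of bounded stiffness, an unmodified one-sided interpolatory projection is optimal among stable first-order models, up to polylogarithmic factors and the tolerance $\delta$ (Theorem 2).
- With constant parameters, projection by fixed bases cannot be near-optimal uniformly in the numbers of inputs and outputs (Theorem 3). Some modification, such as the additional projector in Theorem 1, is therefore needed.

Several ingredients are borrowed. Gramian-weighted projection onto an interpolation space was used for linear systems in [12]. Our selection step is a deterministic form of adaptive sampling [13, 14], and Lemma 2 adapts the power series argument in [17]. Nested interpolation conditions resemble tensor-train cross interpolation [15]. Near-best tensor trains of enlarged rank, without interpolation or system structure, are constructed in [16]. The new steps are a projector inequality that keeps the error constant independent of the number of Volterra terms, a single norm that controls all parameter values, and a rounding of the Gramian that turns a weighted projection into a one-sided one.

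Section 2 fixes the setting and proves two auxiliary results. Section 3 constructs the interpolant, and Section 4 examines what projection alone can do. Examples follow in Section 5 and conclusions in Section 6.

## 2 Mathematical preliminaries

Let $\mathbb M=[-1,1]^d$, where $d=0$ is allowed. As in [1], a system is given by $n\times n$ matrix functions $\mathcal K(s,\mu)$ and $\mathcal N_j(s,\mu)$, $j=1,\dots,m$, a $p\times n$ function $\mathcal C(s,\mu)$, and an $n\times m$ function $B(\mu)$. For (1),

$$
\mathcal K=s^2M+sD+K,\qquad \mathcal N_j=N_{\mathrm p,j}+sN_{\mathrm v,j},\qquad \mathcal C=C_{\mathrm p}+sC_{\mathrm v}.
$$

We take these functions to be continuous on $\mathrm i\mathbb R\times\mathbb M$ and real, in the sense that conjugating $s$ conjugates their values.

A *chain* of length $k$ is a tuple $w=(j_1,\omega_1,j_2,\dots,\omega_{k-1},j_k)$ of input indices and real frequencies. Its *prefixes* are the chains $(j_1,\omega_1,\dots,j_i)$ with $i\le k$. Define

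$$
\begin{aligned}
f(j,\mu)&=B(\mu)e_j,\\
f((w,\omega,j),\mu)&=\mathcal N_j(\mathrm i\omega,\mu)\,\mathcal K(\mathrm i\omega,\mu)^{-1}f(w,\mu),\\
G(w,\omega,\mu)&=\mathcal C(\mathrm i\omega,\mu)\,\mathcal K(\mathrm i\omega,\mu)^{-1}f(w,\mu).
\end{aligned}\tag{2}
$$

Then $G(w,\omega,\mu)$ is the column with index $(j_1,\dots,j_k)$ of the $k$-th transfer function $G_k(\mathrm i\omega_1,\dots,\mathrm i\omega_{k-1},\mathrm i\omega,\mu)$.

Indices carry counting measure and frequencies carry the measure $\mathrm d\omega/2\pi$. This defines a measure $\mathrm dw$ on chains and the $\mathcal H_2$ norm

$$
\|G(\mu)\|^2=\sum_{k\ge1}\frac1{(2\pi)^k}\int_{\mathbb R^k}\|G_k(\mathrm i\omega_1,\dots,\mathrm i\omega_k,\mu)\|_F^2\,\mathrm d\omega_1\cdots\mathrm d\omega_k .
$$

Our benchmark is

$$
\varepsilon_r(\mu)=\inf\|G(\mu)-\widetilde G\|.
$$

The infimum runs over all non-parametric systems (2) with $r$ states and arbitrary measurable $\widetilde{\mathcal K},\widetilde{\mathcal N}_j,\widetilde{\mathcal C}$, with $\widetilde{\mathcal K}$ invertible almost everywhere. These systems need not be projections, interpolants or stable.

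Put $\mathcal L=L^2(\mathbb R\times\{1,\dots,m\})$ and define

$$
\begin{aligned}
\mathbf T(\mu)&:\mathbb C^n\to\mathcal L\otimes\mathbb C^n,&(\mathbf Tv)(\omega,j)&=\mathcal N_j\mathcal K^{-1}v,\\
\mathbf S(\mu)&:\mathbb C^n\to L^2(\mathbb R;\mathbb C^p),&(\mathbf Sv)(\omega)&=\mathcal C\mathcal K^{-1}v.
\end{aligned}
$$

Operators on $\mathbb C^n$ act on the last factor of a tensor product, so that $G_k=\mathbf S\mathbf T^{k-1}B$. Let $\mathcal D$ be the vertical concatenation of $\mathcal C,\mathcal N_1,\dots,\mathcal N_m$. We use two assumptions.

**(A1)** The matrices $\mathcal K(\mathrm i\omega,\mu)$ span a complex space of dimension at most $n_{\mathcal K}$. For every integer $l\ge0$ there is a norm $\|\cdot\|_l$ on $\mathbb C^n$ such that, for $2^l\le1+|\omega|<2^{l+1}$, $\mu\in\mathbb M$ and all $v,z$,

$$
|v^{\mathsf H}\mathcal Kv|\ge\|v\|_l^2,\qquad |z^{\mathsf H}\mathcal Kv|\le\kappa\|v\|_l\|z\|_l,\qquad \|v\|\,\|\mathcal Dz\|\le\kappa2^{-l}\|v\|_l\|z\|_l .
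$$

**(A2)** The maps $\mathbf T,\mathbf S,B$ extend holomorphically to the product of $d$ Bernstein ellipses with parameter $\varrho>1$. There they satisfy $\|\mathbf T\|\le q<1$, $\|\mathbf S\|\le1$ and $\|B\|_F\le1$.

Section 5 verifies these assumptions for delay and mechanical systems, with constants that do not deteriorate as the stiffness matrix grows in norm.

Our reduced-order models have the form

$$
\widehat{\mathcal K}=V^{\mathsf T}\mathcal KV,\qquad \widehat{\mathcal C}=\mathcal CV,\qquad \widehat{\mathcal N}_j=V^{\mathsf T}\Pi(\mu)\mathcal N_jV,\qquad \widehat B=V^{\mathsf T}\Pi(\mu)B. \tag{3}
$$

Here $V$ is a constant real matrix with orthonormal columns, and $\Pi(\mu)$ is a real projector that does not depend on $s$. For $\Pi=I$, this is the one-sided projection of [1]. For any $\Pi$, the frequency structure is retained, as are the parameter dependence, symmetry and definiteness of the coefficients of $\mathcal K$. We write $R_V=V\widehat{\mathcal K}^{-1}V^{\mathsf T}$, and define $\mathbf T_V,\mathbf S_V$ by replacing $\mathcal K^{-1}$ with $R_V$. Spans are taken over $\mathbb C$.

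In this section and the next, $c$ denotes constants that depend only on $d,n_{\mathcal K},\kappa,q,\varrho$. Fix $0<\delta\le1/2$ and put

$$
L=\lceil c_0\log(1/\delta)\rceil .
$$

A quantity is *negligible* if it is at most $c\,\delta^{-c}L^c\theta^L$, where $c$ and $\theta<1$ depend only on those five data and not on $c_0$. Only finitely many such bounds occur. We choose $c_0$, depending on the same data, so large that each of them is at most a sufficiently small constant times $\delta^3$.

The first lemma describes the selection step. Let $w\mapsto\varphi_w$ be square integrable with values in a finite-dimensional Hilbert space. After $i$ points have been selected, let $\rho_w$ be the component of $\varphi_w$ orthogonal to the selected vectors, and put

$$
\Sigma_i=\int\rho_w\rho_w^*\,\mathrm dw,\qquad t_i=\operatorname{tr}\Sigma_i,\qquad s_i=\operatorname{tr}\Sigma_i^2 .
$$

If $t_i=0$, we stop. Otherwise the next point is any $w$ with $\rho_w\ne0$ and

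$$
\rho_w^*\Sigma_i\rho_w\ge (s_i/t_i)\,\|\rho_w\|^2. \tag{4}
$$

Such a point exists, since both sides have the same integral.

**Lemma 1 (Greedy selection).** *Suppose the eigenvalues of $\Sigma_0$ after the largest $r_0$ sum to at most $a>0$. Put $i_0=\lceil4r_0\log^+(t_0/2a)\rceil$. Then $t_{i_0}\le2a$, and $s_{i_0+i}\le4a^2/i$ for $i\ge1$.*

*Proof.* By (4), $t_{i+1}\le t_i-s_i/t_i$. Since $\Sigma_{i+1}$ is a compression of $\Sigma_i$, each ordered eigenvalue is nonincreasing in $i$. Hence $s_i$ is nonincreasing and $t_i\le a+\sqrt{r_0s_i}$.

As long as $t_i\ge2a$, this gives $s_i\ge t_i^2/(4r_0)$, and so $t_{i+1}\le(1-1/(4r_0))t_i$. The first claim follows. Summing the decrements over the next $i$ steps gives $i\,s_{i_0+i}/(2a)\le2a$. ∎

The second lemma says that few points resolve the linear part for any one right-hand side.

**Lemma 2 (Points for the linear part).** *Under (A1), there is a set $\Xi\subset\mathrm i\mathbb R\times\mathbb M$ with $|\Xi|\le cL^{n_{\mathcal K}+1}$ and the following property. If $\|g\|=1$ and $\mathcal K(\xi)^{-1}g\in\operatorname{span}V$ for all $\xi\in\Xi$, then $\|(\mathbf T-\mathbf T_V)g\|+\|(\mathbf S-\mathbf S_V)g\|$ is negligible, uniformly in $\mu$, $g$ and $V$.*

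*Proof.* Fix a frequency band $l$ and put $a_l=\max_{v\neq0}\|v\|/\|v\|_l$. Regard $\mathcal K$ as a map from $(\mathbb C^n,\|\cdot\|_l)$ to its dual. Then $\|\mathcal K\|\le\kappa$, $\|\mathcal K^{-1}\|\le1$, and the dual norm of $g$ is at most $a_l$. Coercivity makes $\widehat{\mathcal K}$ invertible. Céa's lemma and the last inequality in (A1) give

$$
\|\mathcal D(\mathcal K^{-1}-R_V)g\|\le\kappa^22^{-l}a_l^{-1}\operatorname{dist}_l(\mathcal K^{-1}g,\operatorname{span}V). \tag{5}
$$

The right side is at most $\kappa^22^{-l}$, and the band has length $2^{l+1}$. The bands $l\ge L$ therefore make a negligible contribution in $L^2$.

For $l<L$, a volume comparison covers the values of $\mathcal K$ on the band by at most $(1+4\kappa)^{2n_{\mathcal K}}$ balls of radius $1/2$, centered at such values. On the preimage of one ball, the Neumann series approximates $\mathcal K^{-1}$ within $2^{-L}$ by a polynomial of degree $L$ in the coordinates of $\mathcal K$. The entries of this polynomial lie in a space of bounded scalar functions of dimension $b\le(L+1)^{n_{\mathcal K}}$.

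Choose $b$ points $\xi_i$ in the preimage whose interpolation determinant has at least half the supremal modulus. By Cramer's rule, the Lagrange functions satisfy $|\ell_i|\le2$. Thus

$$
\Big\|\mathcal K(\xi)^{-1}-\sum_i\ell_i(\xi)\mathcal K(\xi_i)^{-1}\Big\|\le(1+2b)2^{-L}.
$$

Let $\Xi$ collect all these points. Then (5) is at most $\kappa^22^{-l}(1+2b)2^{-L}$ on the bands $l<L$, which is again negligible in $L^2$. ∎

## 3 Near-optimal structured interpolation

A chain should be selected for its effect on the output, rather than for the size of its state vector. To measure this effect, augment the output by $\mathbf S_\delta v=(\mathbf Sv,\delta v)$, with values in $\mathcal Y=L^2(\mathbb R;\mathbb C^p)\oplus\mathbb C^n$. Define

$$
\mathcal F=\bigoplus_{k\ge0}\mathcal L^{\otimes k}\otimes\mathcal Y,\qquad O(\mu)v=(\mathbf S_\delta\mathbf T^kv)_{k\ge0},\qquad Q(\mu)=O(\mu)^*O(\mu).
$$

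For $\mu\in\mathbb M$, the regularized observability Gramian $Q$ is real. With $\|v\|_Q^2=v^{\mathsf H}Qv$, we have

$$
\|v\|_Q^2=\|\mathbf Sv\|^2+\delta^2\|v\|^2+\|\mathbf Tv\|_Q^2,\qquad \delta^2I\preceq Q\preceq\frac{2}{1-q^2}I. \tag{6}
$$

Let $\Theta\subset\mathbb M$ be the tensor Chebyshev grid with $(L+1)^d$ points, and let $\mathcal I$ denote polynomial interpolation on it. By (A2), the maps $O(\mu)$, $O(\bar\mu)^*O(\mu)$ and $f(\cdot,\mu)\in L^2(\mathrm dw;\mathbb C^n)$ are holomorphic and bounded by $c$ on the product of ellipses. The standard estimate for Chebyshev interpolation shows that

$$
\|O-\mathcal IO\|,\quad\|Q-\mathcal IQ\|,\quad\|f-\mathcal If\|_{L^2(\mathrm dw)}\quad\text{are negligible on }\mathbb M. \tag{7}
$$

We identify square integrable vector-valued functions with Hilbert–Schmidt operators when speaking of their rank or singular values. Given $r\ge1$ and $0<\eta\le1$, the construction has four steps.

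1. **Weights.** Let $H(\mu)$ be the function $w\mapsto O(\mu)f(w,\mu)$ on chains of length at most $L$. Let $\tau(\mu)$ be $\delta$ plus its $L^2$ distance from the functions of rank at most $rL$. This is a continuous function of $\mu$. Let $p_1,\dots,p_F$, with $F=(2L+1)^d$, be a basis of the polynomials of degree at most $2L$ in each variable. Choose $\mu^{(1)},\dots,\mu^{(F)}\in\mathbb M$ to maximize
$$
\big|\det[p_j(\mu^{(i)})]\big|\Big/\prod_i\tau(\mu^{(i)}).
$$

2. **Chains.** On $\mathbb C^n$-valued polynomials of degree at most $L$ in each variable, use the Hilbert norm
$$
\|\varphi\|_\tau^2=\sum_{i=1}^F\tau(\mu^{(i)})^{-2}\,\|O(\mu^{(i)})\varphi(\mu^{(i)})\|^2 .
$$
Apply rule (4) to $\varphi_w=\mathcal If(w,\cdot)$, over chains of length at most $L$, until
$$
s_i\le\eta^4/(16F^2L^3r). \tag{8}
$$
Let $\mathcal S$ consist of the selected chains and their prefixes. Let $\mathcal P$ consist of all pairs $(w,\omega)$ with $w\in\mathcal S$ such that either $(w,\omega,j)\in\mathcal S$ for some $j$, or $\mathrm i\omega$ is a frequency occurring in $\Xi$.

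3. **Bases.** Let $U$ be a real orthonormal basis for the real and imaginary parts of $f(w,\nu)$, where $w\in\mathcal S$ and $\nu\in\Theta$. Let $V$ be such a basis for the real and imaginary parts of
$$
\mathcal K(\xi)^{-1}U\quad(\xi\in\Xi),\qquad \mathcal K(\mathrm i\omega,\nu)^{-1}f(w,\nu)\quad((w,\omega)\in\mathcal P,\ \nu\in\Theta).
$$

4. **Projector.** Put $\Pi(\mu)=U\big(U^{\mathsf T}(\mathcal IQ)(\mu)U\big)^{-1}U^{\mathsf T}(\mathcal IQ)(\mu)$. This is well defined by (6) and (7).

The projector acts once in every factor of the Volterra series. Adding up the resulting errors would lose a factor that grows with $L$. The next lemma avoids that loss. Its special case $E_k=I$ is familiar from the analysis of successive quantum measurements; compare [18].

**Lemma 3 (Products of projectors).** *Let $P_1,\dots,P_K$ and $E_1\succeq\dots\succeq E_K$ be orthogonal projectors on a Hilbert space, with $E_jP_k=P_kE_j$ for $j\le k$. Then, for every $g$,*

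$$
\|g-P_K\cdots P_1g\|\le2\|g-E_Kg\|+\Big(\sum_{k=1}^K\|(I-P_k)E_kg\|^2\Big)^{1/2}.
$$

*Proof.* Put $Z_k=P_K\cdots P_{k+1}(I-P_k)$, so that $\sum_{k\ge j}Z_k=I-P_K\cdots P_j$. With $E_0=I$ and $g_j=(E_{j-1}-E_j)g$, we have $g=E_kg+\sum_{j\le k}g_j$ for every $k$. Hence

$$
g-P_K\cdots P_1g=\sum_kZ_kE_kg+\sum_j(I-P_K\cdots P_j)g_j .
$$

The first sum is the last term of the recursion $y_k=P_ky_{k-1}+(I-P_k)E_kg$, $y_0=0$. The two summands in this recursion are orthogonal, so $\|y_K\|^2\le\sum_k\|(I-P_k)E_kg\|^2$.

In the second sum, $P_K\cdots P_j$ commutes with $E_{j-1}-E_j$. The $j$-th term therefore lies in the range of that projector, and the terms are mutually orthogonal. The squared norm of this sum is at most $4\sum_j\|g_j\|^2=4\|g-E_Kg\|^2$. ∎

**Theorem 1 (Near-optimal structured interpolation).** *Let $G$ satisfy (A1) and (A2). Let $r\ge1$, $0<\eta\le1$ and $0<\delta\le1/2$, and let $\widehat G$ be the model (3) obtained from steps 1–4. Then:*

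*(a) $\widehat G(w,\omega,\nu)=G(w,\omega,\nu)$ for all $(w,\omega)\in\mathcal P$ and $\nu\in\Theta$.*

*(b) The order of $\widehat G$ is at most $c\,\eta^{-4}\,r\,\big(\log(1/\delta)\big)^{5d+n_{\mathcal K}+5}$.*

*(c) For every $\mu\in\mathbb M$,*

$$
\|G(\mu)-\widehat G(\mu)\|\le(2+\eta)\,\varepsilon_r(\mu)+c\,\delta .
$$

*The constant $c$ depends only on $d,n_{\mathcal K},\kappa,q,\varrho$.*

*Proof.* By (3), the reduced transfer functions are

$$
\widehat G_k=\mathbf S_V(\Pi\mathbf T_V)^{k-1}\Pi B. \tag{9}
$$

*Part (a).* Fix $\nu\in\Theta$. For $w\in\mathcal S$, the projector $\Pi$ fixes $f(w,\nu)$. For $(w,\omega)\in\mathcal P$, we have $R_Vf(w,\nu)=\mathcal K^{-1}f(w,\nu)$ at $(\mathrm i\omega,\nu)$, because $R_V\mathcal K$ is a projector onto $\operatorname{span}V$. As in [1], induction over the prefixes of $w$ shows that (9) reproduces (2).

*Part (b).* By (7) and the definition of $\tau$, each function

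$$
w\mapsto O(\mu^{(i)})\varphi_w(\mu^{(i)})/\tau(\mu^{(i)})
$$

is within distance $1$ of a function of rank at most $rL$. Lemma 1 therefore applies with $r_0=rLF$, $a=F$ and $t_0\le cF\delta^{-2}$. Criterion (8) is met after at most

$$
c\,rL^2F+\lceil64\,\eta^{-4}F^4L^3r\rceil\le c\,\eta^{-4}rL^{4d+3}
$$

selections. Taking prefixes multiplies this number by at most $L$. Step 3 multiplies it by at most $c|\Theta||\Xi|\le cL^{d+n_{\mathcal K}+1}$.

*Part (c).* Fix $\mu\in\mathbb M$ and an order-$r$ model $\widetilde G$ with finite error. Let $g=(\mathbf S_\delta\mathbf T^{k-1}B)_{k\ge1}$, and extend $\widetilde G$ by zero in the additional outputs. Then

$$
e:=\|g-\widetilde G\|\le\|G(\mu)-\widetilde G\|+c\delta .
$$

We proceed in four stages.

*(i) Two families of projectors.* Let $\mathcal A_k=\mathbb C^m\otimes\mathcal L^{\otimes(k-1)}$, the $L^2$ space of chains of length $k$. For every $k$, the space $\mathcal H=\bigoplus_{j\ge1}\mathcal A_j\otimes\mathcal Y$, which contains $g$, splits as

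$$
\mathcal H=\Big(\bigoplus_{j<k}\mathcal A_j\otimes\mathcal Y\Big)\oplus(\mathcal A_k\otimes\mathcal F). \tag{10}
$$

The component of $g$ in the last summand is $g_{\ge k}=O\mathbf T^{k-1}B$. In particular, $H(\mu)=(g_{\ge k})_{k\le L}$.

Let $P$ be the orthogonal projector of $\mathcal F$ onto $O\operatorname{span}U$. With respect to (10), put $P_k=I\oplus(I\otimes P)$.

By (2), $\widetilde G_{\ge k}$ depends on the first chain of length $k$ only through the $r$ components of $\widetilde f(w)$, and it does so linearly. Its rank is thus at most $r$. Let $M_k\subset\mathcal A_k$ be the smallest subspace with $\widetilde G_{\ge k}\in M_k\otimes\mathcal F$, and let $\pi_k$ be the orthogonal projector onto it. Then $\dim M_k\le r$. Since $\mathcal F=\mathcal Y\oplus(\mathcal L\otimes\mathcal F)$, we also have $M_{k+1}\subset M_k\otimes\mathcal L$. Put

$$
E_k=\Big(\bigoplus_{j<k}\pi_j\otimes I\Big)\oplus(\pi_k\otimes I)\quad(k\le L),\qquad E_k=E_L\quad(k>L).
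$$

These projectors decrease and fix $\widetilde G$, so $\|g-E_kg\|\le e$. For $j\le k$, both $E_j$ and $P_k$ respect the splitting (10). On its first summand $P_k$ is the identity, and on its last summand the two act on different tensor factors. Hence they commute.

Finally, $(\widetilde G_{\ge k})_{k\le L}$ has rank at most $rL$, which gives

$$
\tau(\mu)\le\sqrt L\,e+\delta\le\sqrt L\,(e+\delta). \tag{11}
$$

*(ii) The residual of the selection.* By the maximality in step 1 and Cramer's rule, the Lagrange polynomials for the points $\mu^{(i)}$ satisfy $|\ell_i(\mu)|\le\tau(\mu)/\tau(\mu^{(i)})$. By (6) and (7),

$$
\tfrac23\|Ov\|\le\|(\mathcal IO)v\|\le\tfrac43\|Ov\|\quad\text{on }\mathbb M .
$$

If $\varphi$ has degree at most $L$ in each variable, then $(\mathcal IO)\varphi$ has degree at most $2L$ and equals its Lagrange interpolant. The Cauchy–Schwarz inequality yields

$$
\|O(\mu)\varphi(\mu)\|\le2\sqrt F\,\tau(\mu)\,\|\varphi\|_\tau . \tag{12}
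$$

Let $\rho_w$ be the final residual in step 2, and let $s$ be the final value of $s_i$. The selected polynomials take their values in $\operatorname{span}U$, so

$$
(I-P)O(\mu)\varphi_w(\mu)=(I-P)O(\mu)\rho_w(\mu).
$$

By (12), this function of $w$ has Schatten $4$-norm at most $2\sqrt F\,\tau(\mu)s^{1/4}$. Apply $\bigoplus_{k\le L}\pi_k$ in the variable $w$. The result has rank at most $rL$, so its Hilbert–Schmidt norm is at most

$$
2\sqrt F\,\tau(\mu)\,(rLs)^{1/4}\le\eta(e+\delta),
$$

by (8) and (11). Replacing $\varphi_w(\mu)$ by $f(w,\mu)$ makes a negligible change, by (7). The terms with $k>L$ contribute at most $\sum_{k>L}\|g_{\ge k}\|^2\le cq^{2L}$ to the following sum. Therefore

$$
\Big(\sum_{k\ge1}\|(I-P_k)E_kg\|^2\Big)^{1/2}\le\eta e+c\delta . \tag{13}
$$

*(iii) The model with exact linear solves.* Let $\Pi_\circ$ be the $Q(\mu)$-orthogonal projector onto $\operatorname{span}U$, so that $PO=O\Pi_\circ$. Put $f_k^\circ=(\Pi_\circ\mathbf T)^{k-1}\Pi_\circ B$. Induction on $K$, using $Ov=(\mathbf S_\delta v,O\mathbf Tv)$, gives

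$$
P_K\cdots P_1g=(\mathbf S_\delta f_k^\circ)_{k<K}\oplus Of_K^\circ .
$$

By (6), $\Pi_\circ\mathbf T$ has $Q$-norm at most $1-\gamma$, where $\gamma=\delta^2(1-q^2)/4$. Hence $Of_K^\circ\to0$. Apply Lemma 3 and (13), let $K\to\infty$, and discard the additional outputs. For $G^\circ=(\mathbf Sf_k^\circ)_{k\ge1}$, this gives

$$
\|G(\mu)-G^\circ\|\le(2+\eta)e+c\delta . \tag{14}
$$

*(iv) Passing to the reduced-order model.* Since $U^{\mathsf T}QU\succeq\delta^2I$, (7) shows that $\|\Pi-\Pi_\circ\|$ is negligible. Lemma 2 applies to every unit vector in $\operatorname{span}U$. The Euclidean norm and the $Q$-norm differ by factors of at most $c/\delta$. Consequently, on $\operatorname{span}U$ with the $Q$-norm, the differences

$$
\Pi\mathbf T_V-\Pi_\circ\mathbf T,\qquad\mathbf S_V-\mathbf S,\qquad\Pi B-\Pi_\circ B
$$

are bounded by a negligible number $\zeta$, and we may assume $\zeta\le\gamma/2$. All intermediate vectors in (9) lie in $\operatorname{span}U$. Telescoping gives

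$$
\|\widehat G_k-G_k^\circ\|\le c\,k\,\zeta\,(1-\gamma/2)^k .
$$

The sum over $k$ is at most $c\zeta/\gamma^2$, which is negligible. Combining this with (14) and taking the infimum over $\widetilde G$ proves (c). ∎

**Remark 1.** The comparison model enters only the proof, not the construction. Since (c) holds pointwise in $\mu$, the same interpolant is near-optimal in $\mathcal H_2\otimes L^\infty$ and in $\mathcal H_2\otimes L^2$ for every probability measure on $\mathbb M$. If $\varepsilon_r=O(r^{-a})$ in one of these norms, the choice $\delta=r^{-a}$ gives interpolants that converge at the same algebraic rate, up to logarithmic factors.

**Remark 2.** The matrix $\mathcal IQ$ is polynomial in $\mu$. Given affine decompositions of the system matrices, (3) can thus be assembled from precomputed matrices whose sizes do not depend on $n$. The factor $\Pi(\mu)$ does introduce a rational parameter dependence into $\widehat{\mathcal N}_j$ and $\widehat B$, and it need not preserve symmetries of $\mathcal N_j$ or a relation between $B$ and $\mathcal C$.

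## 4 Reduction by projection alone

We now ask when $\Pi$ can be omitted. Consider first the real non-parametric system

$$
\dot x=Ax+\sum_{j=1}^mN_jxu_j+Bu,\qquad y=Cx,
$$

with $\mathcal K=sI-A$, in coordinates in which

$$
A+A^{\mathsf T}+\sum_jN_j^{\mathsf T}N_j\preceq-I,\qquad\|A\|\le\kappa,\qquad\|B\|_F\le1,\qquad\|C\|\le1. \tag{15}
$$

Here $\kappa\ge1$ measures stiffness. One-sided projection preserves (15), as well as symmetry, skew-symmetry and the relation $C=B^{\mathsf T}$. Let $\varepsilon_r^{\mathrm{fo}}$ be the infimum of the errors of first-order bilinear models of order $r$ with Hurwitz state matrix.

An exact minimal realization can always be obtained by orthogonal compression to a semi-invariant subspace [21]. The following theorem is an approximate counterpart. Its proof splits vectors over spectral intervals, as in the classical proof of the Weyl–von Neumann theorem. In this section, $c$ denotes absolute constants.

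**Theorem 2 (Near-optimal one-sided projection).** *Assume (15). Let $r\ge1$, $0<\delta\le1/2$ and $L=\lceil4\log(\kappa/\delta)\rceil$. There is a real $V$ with at most $c\kappa^2L^6r$ orthonormal columns such that the model (3) with $\Pi=I$ satisfies*

$$
\|G-\widehat G\|\le c\,\kappa L^3\,(\varepsilon_r^{\mathrm{fo}}+\delta).
$$

*The space is generated from pairs $(w,\omega)$ selected by rule (4), and $\widehat G(w,\omega)=G(w,\omega)$ at these pairs.*

*Proof.* We use the stochastic representation of the $\mathcal H_2$ norm; compare [19]. Let $\Phi$ solve the Itô equation

$$
\mathrm d\Phi=A\Phi\,\mathrm dt+\sum_jN_j\Phi\,\mathrm d\beta_j,\qquad\Phi(0)=I,
$$

with independent Brownian motions $\beta_j$. Put $X=\Phi B$ and $x(w,\omega)=(\mathrm i\omega I-A)^{-1}f(w)$. Iterating variation of constants, and using the Itô and Plancherel isometries, gives

$$
\mathbb E\int_0^\infty XX^{\mathsf T}\mathrm dt=\iint xx^{\mathsf H}\,\mathrm dw\,\frac{\mathrm d\omega}{2\pi},\qquad
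\|G-\widetilde G\|^2=\mathbb E\int_0^\infty\|CX-\widetilde C\widetilde X\|_F^2\,\mathrm dt. \tag{16}
$$

In the second identity, both systems are driven by the same Brownian motions. By (15), $e^{-2\kappa t}\|v\|^2\le\mathbb E\|\Phi(t)v\|^2\le e^{-t}\|v\|^2$.

Put $\alpha=1/L$. Define $(Ov)(t)=e^{\alpha t/2}\big(C\Phi(t)v,\ \delta\Phi(t)v\big)$, an element of the space of square integrable processes, and let $Q=O^*O$. Then

$$
A^{\mathsf T}Q+QA+\sum_jN_j^{\mathsf T}QN_j+\alpha Q+C^{\mathsf T}C+\delta^2I=0,\qquad\frac{\delta^2}{2\kappa}I\preceq Q\preceq4I. \tag{17}
$$

*(i) Selecting the points.* Take a comparison model of order $r$ with error $\varepsilon$. Let $\mathcal Z$ be the space, of dimension at most $r$, of its processes $\mathbf 1_{t\le L}\,e^{\alpha t/2}(\widetilde C\widetilde\Phi(t)v,0)$.

For $t\le L$, approximate the columns of $OX(t)$ by the elements of $\mathcal Z$ that start from the columns of $\widetilde X(t)$. For $t>L$, approximate them by zero. By the Markov property, the total squared error is at most

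$$
e^{\alpha L}\,\mathbb E\int_0^L\!\!\int_0^L\|CX(t+t')-\widetilde C\widetilde X(t+t')\|_F^2\,\mathrm dt'\,\mathrm dt+c(\delta^2+e^{-L/2})\le c(L\varepsilon^2+\delta^2).
$$

By (16), the family $x(w,\omega)$, measured in the $Q$-norm, is thus within squared distance $a=cL(\varepsilon_r^{\mathrm{fo}}+\delta)^2$ of rank $r$.

Next, (15) implies $\sum_jN_j^{\mathsf T}N_j\preceq2\kappa I$. Multiplying every $N_j$ by $(1+1/(4\kappa))^{1/2}$ therefore leaves the first inequality in (15) valid with $-I/2$ on the right. Applying (16) to that system shows that chains longer than $\lceil3\kappa L\rceil$ contribute at most $c\delta^2$ to $\iint\|x\|_Q^2$.

Apply Lemma 1 to the remaining vectors $x(w,\omega)$, with $r_0=r$ and $t_0\le4$. At most $crL$ selections bring $t_i$ down to $2a$. Let $\mathcal V_0$ be spanned by the real and imaginary parts of the selected vectors and of the vectors $x(w',\omega')$ for which $(w',\omega',j)$ is a prefix of a selected chain. Then

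$$
\dim\mathcal V_0\le c\kappa L^2r,\qquad\mathbb E\int_0^\infty\operatorname{dist}_Q(X,\mathcal V_0)^2\,\mathrm dt\le cL(\varepsilon_r^{\mathrm{fo}}+\delta)^2. \tag{18}
$$

Here and below, squared norms and distances of matrices are summed over columns.

*(ii) A bound for $A$ in the $Q$-norm.* We claim that

$$
\|Av\|_Q\le\Lambda\|v\|_Q,\qquad\Lambda=c\kappa L^2. \tag{19}
$$

By (17), we may put $y(t)=(-A^{\mathsf T}Q-QA)^{1/2}e^{At}v$. Then $\|y^{(j)}\|_{L^2(0,\infty)}=\|A^jv\|_Q$.

Divide the half-line into intervals of length $h=1/(2\kappa)$. On each interval, the Taylor polynomial $p$ of degree $L-1$ at the left endpoint satisfies, in $L^2$,

$$
\|y-p\|\le h^L\|y^{(L)}\|,\qquad\|y'-p'\|\le h^{L-1}\|y^{(L)}\|,\qquad\|p'\|\le cL^2h^{-1}\|p\|.
$$

The last estimate is the $L^2$ Markov inequality. Summing squares over the intervals gives

$$
\|Av\|_Q\le c\kappa L^2\big(\|v\|_Q+h^L\|A^Lv\|_Q\big).
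$$

By (17), $h^L\|A^Lv\|_Q\le2^{1-L}\|v\|\le2\|v\|_Q$. This proves (19). Together with (17), it also gives $\sum_j\|N_jv\|_Q^2\le2\Lambda\|v\|_Q^2$.

*(iii) Rounding the Gramian.* Put $b=\alpha/(8\Lambda)$, where we take $\Lambda\ge1$. Round each eigenvalue of $Q$ up to an integer power of $1+b$. The resulting matrix $Q_*$ satisfies $Q\preceq Q_*\preceq(1+b)Q$ and has at most $cL/b\le c\kappa L^4$ distinct eigenvalues. Write $\langle\cdot,\cdot\rangle_*$ for its inner product. By (17) and (19), for real $v$,

$$
2\langle v,Av\rangle_*+\sum_j\|N_jv\|_*^2+\|Cv\|^2\le(-\alpha+4b\Lambda)\|v\|_Q^2\le-\frac\alpha4\|v\|_*^2, \tag{20}
$$

and $\|Av\|_*\le2\Lambda\|v\|_*$.

Let $\operatorname{span}V$ be the sum of the orthogonal projections of $\mathcal V_0$ onto the eigenspaces of $Q_*$. Its dimension is at most $c\kappa^2L^6r$. It contains $\mathcal V_0$, so interpolation follows as in Theorem 1(a). It is also invariant under $Q_*$. Therefore $P=VV^{\mathsf T}$ is an orthogonal projector for both the Euclidean inner product and $\langle\cdot,\cdot\rangle_*$.

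*(iv) The error.* Let $\widehat X$ be the reduced process, and put $Y=X-V\widehat X$ and $Z=(I-P)X$. Then $PY=Y-Z$ vanishes at time zero and satisfies

$$
\mathrm d(PY)=PAY\,\mathrm dt+\sum_jPN_jY\,\mathrm d\beta_j .
$$

Itô's formula and (20) give

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\mathbb E\|PY\|_*^2
&\le\mathbb E\Big[2\langle Y-Z,AY\rangle_*+\sum_j\|N_jY\|_*^2\Big]\\
&\le\mathbb E\Big[-\|CY\|_F^2-\frac\alpha4\|Y\|_*^2+4\Lambda\|Z\|_*\|Y\|_*\Big]\\
&\le-\mathbb E\|CY\|_F^2+\frac{16\Lambda^2}{\alpha}\,\mathbb E\|Z\|_*^2 .
\end{aligned}
$$

Moreover, $\|Z\|_*^2\le2\operatorname{dist}_Q(X,\mathcal V_0)^2$. Integrating in time and using (16) and (18), we obtain $\|G-\widehat G\|^2\le c\Lambda^2L^2(\varepsilon_r^{\mathrm{fo}}+\delta)^2$. ∎

**Remark 3.** Time-varying parameters in $A+\sum_i\mu_i(t)A_i$ can be treated as additional bilinear inputs [20]. If the enlarged system satisfies (15), Theorem 2 applies to its $\mathcal H_2$ norm. The affine parameter dependence is then preserved exactly, and the bounds do not depend on the number of parameters.

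For constant parameters the situation is different. Cancellations that hold at each fixed $\mu$ can make a system trivial without making it reducible by fixed bases.

**Theorem 3 (Limits of fixed projection bases).** *For every $k\ge2$ there is a system with $2k$ states, $k$ inputs, $k$ outputs and three affine parameters that has the following properties.*

*(a) It satisfies (A1) and (A2) with absolute constants, and it has an exact affine-parametric realization of order one.*

*(b) For all constant $V,W$ with fewer than $k$ columns, the projected model $(W^{\mathsf H}\mathcal KV,\ W^{\mathsf H}\mathcal N_jV,\ W^{\mathsf H}B,\ \mathcal CV)$, if defined, satisfies*

$$
\max_{\mu\in\mathbb M}\|G(\mu)-\widehat G(\mu)\|\ge k^{-3/2}/51 .
$$

*Proof.* Let $J$ be the $k\times k$ cyclic shift, $E=e_1e_1^{\mathsf T}$ and $\Gamma=\mu_1I+\mu_2J$. Take $\mathcal K=(s+1)I$, $\mathcal N_j=0$ and

$$
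B=\frac1{3\sqrt k}\begin{bmatrix}\Gamma\\ I\end{bmatrix},\qquad\mathcal C=\frac14\begin{bmatrix}I&\mu_3E-\Gamma\end{bmatrix}.
$$

The assumptions hold with $\|v\|_l^2=2^{l-1}\|v\|^2$, $\kappa=4$ and $\varrho=2$. The only nonzero transfer function is $G_1=\mu_3E/(12\sqrt k\,(s+1))$. This proves (a).

For (b), divide $Z=V(W^{\mathsf H}V)^{-1}W^{\mathsf H}$ into $k\times k$ blocks. The error at $\mu$ equals $\|\Delta(\mu)\|_F/(12\sqrt{2k})$, where

$$
\Delta=Z_{11}\Gamma+Z_{12}+(\mu_3E-\Gamma)(Z_{21}\Gamma+Z_{22})-\mu_3E .
$$

Put $\gamma=\max_{\mathbb M}\|\Delta\|_F$ and $Y=Z_{22}-I$. The odd part of $\Delta$ is

$$
\mu_1(Z_{11}-Z_{22})+\mu_2(Z_{11}J-JZ_{22})+\mu_3EY .
$$

Evaluating at $\mu=\pm e_i$ shows that each of the three coefficients has norm at most $\gamma$. So the first row of $Y$ has norm at most $\gamma$, and $\|YJ-JY\|_F\le2\gamma$.

The norms of consecutive rows of $Y$ differ by at most the norm of the corresponding row of $YJ-JY$. Every row of $Y$ therefore has norm at most $(1+2\sqrt k)\gamma$, whence $\|Y\|_F\le3k\gamma$. On the other hand, $Z_{22}$ is singular, so $\|Y\|_F\ge1$. Thus $\gamma\ge1/(3k)$, which proves (b). ∎

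For these systems and a tolerance $\delta$ slightly below $k^{-3/2}/51$, fixed bases require an order of at least a constant times $\delta^{-2/3}$. Theorem 1 reaches the same accuracy with order $\operatorname{polylog}(1/\delta)$.

## 5 Examples

We check the assumptions of Theorem 1 for the two types of structure used as benchmarks in [1]. The matrices in the bilinear and output terms, and $\|B\|_F$, are assumed to be uniformly bounded.

If all matrix functions are affine in $\mu$, it suffices to check (A1). Indeed, a Neumann series in the band norms then extends $\mathbf T$ and $\mathbf S$ boundedly to a product of ellipses depending only on $\kappa$ and $d$. The bounds in (A2) follow after a constant scaling of inputs and outputs, and the $\mathcal H_2$ norm refers to the scaled system.

### 5.1 Time-delay systems

Let

$$
\mathcal K=sI+A+\mu(1-e^{-s})A_{\mathrm d},
$$

with symmetric matrices $A\succeq I$ and $0\preceq A_{\mathrm d}\preceq I$. The parameter ranges over $[1,10]$, which we identify affinely with $\mathbb M$. For $z=v^{\mathsf H}\mathcal K(\mathrm i\omega,\mu)v$,

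$$
\operatorname{Re}z\ge v^{\mathsf H}Av,\qquad|\omega|\,\|v\|^2\le|\operatorname{Im}z|+10\|v\|^2 .
$$

Hence (A1) holds with $n_{\mathcal K}=3$ and $\|v\|_l^2=(v^{\mathsf H}Av+2^l\|v\|^2)/13$. The constant $\kappa$ does not depend on $\|A\|$.

### 5.2 Mechanical systems

In (1), let $M(\mu)$ and $K(\mu)$ be symmetric, affine in $\mu$, and uniformly equivalent as quadratic forms to $M(0)$ and $K(0)$. Suppose that $I\preceq M\preceq c_1K$ and that $D=\alpha M+\beta K$ with $\alpha,\beta>0$. For $a=v^{\mathsf H}Mv$ and $b=v^{\mathsf H}Kv$, we have

$$
(b-\omega^2a)^2+4\omega^2ab=(b+\omega^2a)^2,\qquad(\alpha a+\beta b)^2\ge4\alpha\beta ab .
$$

It follows that $|v^{\mathsf H}\mathcal Kv|$ is comparable to $4^la+2^lb$ on band $l$. Thus (A1) holds with $n_{\mathcal K}\le2(d+1)$ and with $\|v\|_l^2$ a fixed multiple of $v^{\mathsf H}(4^lM(0)+2^lK(0))v$. The constants do not depend on $\|K\|$.

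### 5.3 Algebraically decaying optimal errors

The factor $r$ in Theorem 1(b) cannot be absorbed into the logarithms. Index the states by the binary words of length at most $k$, and take $\mathcal K=(s+1)I$. Let $2N_1$ and $2N_2$ append the respective letter, with value zero on words of length $k$. Put $N_3=N_1^{\mathsf T}$ and $N_4=N_2^{\mathsf T}$. Let the first input excite the empty word, and let the output observe it.

Then $\|\mathbf T\|^2\le3/8$, and the assumptions hold uniformly in $k$. Appending $k$ letters and then deleting them shows that $G_{\ge k+1}$ contains a block with $2^k$ singular values equal to $8^{-k}/\sqrt2$. Hence $\varepsilon_r\ge8^{-k}/\sqrt2$ for $r<2^k$. The optimal order in this class can therefore grow like a power of the inverse accuracy, whereas the overhead in Theorem 1 grows like a power of its logarithm.

## 6 Conclusions

For structured parametric bilinear systems satisfying (A1) and (A2), we have given a rule for choosing interpolation points whose error can be compared with the global optimum. At every parameter value, the interpolant is within a factor $2+\eta$ of the best order-$r$ model, up to a prescribed tolerance, and its order exceeds $r$ by a polylogarithmic factor. The construction adds one projector to the usual one-sided reduction. For dissipative first-order systems of bounded stiffness and without parameters, this projector can be omitted at a polylogarithmic cost in the error. With constant parameters and unrestricted numbers of inputs and outputs, fixed bases alone do not suffice.

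These are asymptotic approximation results. The logarithmic exponents have not been optimized, and the selection uses Gramians of the full system, so we make no claim about its offline cost. It remains open whether the points can be found with a comparable number of linear solves. It is also open whether, for non-parametric systems, two-sided bases spanned solely by interpolation vectors admit a similar guarantee.
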